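# LEAST SQUARE CLASSIFICATION WITH POLYNOMIAL KERNELS: THE ROLE OF THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least square regularized classifiers with the kernel $(1+x\cdot u)^d$ on the unit ball of $\mathbb R^n$, penalized by the squared kernel norm or by the $l^1$-norm of the coefficients. Assuming Hölder smoothness $s$ and a bound on the mass near the origin, we determine the worst-case excess generalization error, up to logarithmic factors, as a function of the sample size, the degree $d$ and the regularization parameter $\lambda$. The formula covers all $d$ and $\lambda$ for the first penalty, and all but a window of polynomially small $\lambda$ for the second. For bounded densities, and up to logarithmic factors, the minimax rate can be reached with a constant $\lambda$ exactly when $s\le n/4$, and with a polynomially small $\lambda$ exactly when $s\le n/2$. For $s>n/2$ it requires $\log(1/\lambda)$ to be of order at least $d$. We also show that, for noisy data with a density bounded below on a ball, the $l^1$-penalty gains at most a logarithmic factor in sparsity, unless it makes the solution exponentially small on a fixed ball.

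*Key words and phrases:* Classification, Polynomial kernels, Coefficient regularization, Learning rates, Lower bounds, Sparsity.

## 1. INTRODUCTION

This paper concerns binary classifiers obtained by regularization with polynomial kernels. The input space $X$ is the closed unit ball of $\mathbb R^n$, and the labels lie in $Y=\{-1,1\}$. Given a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$, a classifier $\mathcal C:X\to Y$ has misclassification error
$$\mathcal R(\mathcal C):=\mathrm{Prob}\{\mathcal C(x)\ne y\}.$$
The smallest error belongs to the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$, where $f_\rho(x)=\mathrm E(y|x)$ and $\mathrm{sgn}(0)=1$.

For an integer $d\ge1$, let
$$K(x,u)=K_d(x,u)=(1+x\cdot u)^d,\qquad K_u=K(u,\cdot).$$
The reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ consists of the polynomials of degree at most $d$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, put
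$$\mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(1-y_if(x_i))^2=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2 .$$
Let $\mathcal H_{K,\mathbf z}$ be the span of the $K_{x_i}$, and let $\Omega_{\mathbf z}(f)$ be the least value of $\sum|a_i|$ over the expansions $f=\sum a_iK_{x_i}$. We study $\mathrm{sgn}(f_{\mathbf z,\lambda})$, where $\lambda>0$ and $f_{\mathbf z,\lambda}$ is any measurable solution of one of the problems
$$\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\},\tag{1.1}$$
$$\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.2}$$

Classifiers with polynomial kernels of growing degree and the penalty in (1.1) were analyzed in [17, 10]. Tong, Chen and Yang [11], whose paper is our starting point, treated the penalty in (1.2) on $[0,1]$ for general convex losses. These analyses take $\lambda$ exponentially small in $d$. In [11], for example, the regularizing polynomial is shown to have coefficient norm at most $2\cdot18^d$, and $\lambda=e^{-4d}$ is chosen to offset it. Almost optimal least square rates were later obtained in [6] for all sufficiently small $\lambda$, including zero, and the penalty is dropped in [16].

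These results show that the penalty does no harm when it is negligible. They leave open whether it has to be so small, whether a larger penalty can compensate for a large degree, and whether the $l^1$-penalty delivers the sparsity for which it is introduced. We answer these questions for the least square loss.

**Definition 1.1.** Fix $s>0$, $\tau\ge0$ and $c_\tau\ge1+4^\tau$. The class $\mathcal P(s,\tau)$ consists of those $\rho$ for which $f_\rho$ extends to a function in the unit ball of the Hölder space $C^s(\mathbb R^n)$, and
$$\rho_X\{|x|\le t\}\le c_\tau t^\tau\qquad\text{for all }t>0 .$$

For $\tau=0$ the marginal is arbitrary. Bounded densities satisfy the condition with $\tau=n$. The minimax rate for the excess generalization error over this class is $m^{-2s/(2s+n)}$ (see [9, 5]).

Put
$$L:=\min\{d,\,1+|\log\lambda|\},\qquad r:=\sqrt{L/d},$$
$$\Phi_\kappa:=\min\Big\{1,\ \frac{d^n}m+d^{-2s}+(dr)^{-2s}r^\tau+\min\{\lambda^\kappa,r^\tau\}\Big\}.\tag{1.3}$$
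Our main result, Theorem 4.1, says that the worst-case expected excess generalization error of (1.1), after projection onto $[-1,1]$, equals $\Phi_1$ up to powers of $\log m$, for every deterministic choice of $d$ and $\lambda$. For (1.2) it lies between $\Phi_1$ and $\Phi_{2/3}$. These agree up to such factors unless $m^{-3/2}<\lambda<d^{-\tau/2}$. For $\tau=n$ and the best degree, both schemes have the following exponents.

| $\lambda$ | exponent of $1/m$ | minimax optimal when |
|---|---|---|
| constant | $\min\{\frac{2s}{2s+n},\frac13\}$ | $s\le n/4$ |
| $m^{-b}$, $b\ge3/2$ | $\min\{\frac{2s}{2s+n},\frac{2s+n}{2s+3n}\}$ | $s\le n/2$ |
| $e^{-bd}$, $b>0$ | $\frac{2s}{2s+n}$ | always |

The term $d^n/m$ is present for every $\lambda$, so no penalty makes up for an excessive degree. For arbitrary marginals and $\lambda\le m^{-3/2}$ we also determine the worst-case misclassification error (Theorem 4.2). The result on sparsity is Theorem 4.3.

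The new tool is a regularizing polynomial whose resolution at $x$ is $1/(d\max\{|x|,r\})$. Accuracy at this scale outside a ball around the origin can be had with an exponentially *small* kernel norm. This fact drives both the upper and the lower bounds. For a fixed analytic kernel, accuracy is known to improve only logarithmically with the norm [8]. A trade-off related to the scale $(dL)^{-1/2}$, which we find at the origin, appears for Bernstein coefficients in [12].

## 2. ERROR DECOMPOSITION

The letters $c,C$ denote positive constants that depend only on $n,s,\tau,c_\tau$, unless stated otherwise. We assume throughout that $m$ exceeds such a constant $m_0$. We write $A\lesssim B$ for $A\le C(\log m)^CB$, and $A\approx B$ for $A\lesssim B\lesssim A$.

Let $\pi(f)=\max\{-1,\min\{1,f\}\}$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The excess generalization error of $\pi(f)$ is $\|\pi(f)-f_\rho\|_\rho^2$, and
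$$\mathcal R(\mathrm{sgn}f)-\mathcal R(f_c)=\int_{\{\mathrm{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X\le\|\pi(f)-f_\rho\|_\rho.\tag{2.1}$$
For $p=\sum p_\alpha x^\alpha\in\mathcal H_K$, expansion of the kernel gives
$$\|p\|_K^2=\sum_{j=0}^d\binom dj^{-1}\sum_{|\alpha|=j}\frac{\alpha!}{j!}\,p_\alpha^2.\tag{2.2}$$
By the Cauchy–Schwarz inequality,
$$|p(\zeta)|\le\|p\|_K(1+|\zeta|^2)^{d/2}\le\|p\|_Ke^{d|\zeta|^2/2},\qquad\zeta\in\mathbb C^n.\tag{2.3}$$
We begin with a partial converse.

**Lemma 2.1.** *Let $g$ be entire on $\mathbb C^n$ and real on $\mathbb R^n$, with $|g(\zeta)|\le Ae^{d|\zeta|^2/16}$. Its Taylor polynomial $p$ of degree $d$ at the origin satisfies $\|p\|_K\le2^{n/2}A$, and $|g-p|\le Ae^{-d/2}$ on $X$.*

*Proof.* Let $g_j$ be the homogeneous part of degree $j$. On the unit sphere of $\mathbb C^n$, Cauchy's estimate gives $|g_j|\le AR^{-j}e^{dR^2/16}$ for every $R>0$. Taking $R=e$ and summing over $j>d$ proves the second assertion.

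For $1\le j\le d$, take $R=e\sqrt{j/d}$. Then $|g_j|^2\le A^2(d/j)^je^{-j}\le A^2\binom dje^{-j}$ on the sphere. The inner sum in (2.2) is $\binom{n-1+j}j$ times the mean of $|g_j|^2$ over the sphere. Since also $|g_0|\le A$,
$$\|p\|_K^2\le A^2\sum_{j\ge0}\binom{n-1+j}je^{-j}\le2^nA^2.\qquad\blacksquare$$

**Theorem 2.1.** *Let $\|f\|_{C^s}\le1$, $t\ge d^{-1/2}$ and $\Delta_t(x)=1/(d\max\{|x|,t\})$.*

(i) *If $t\le1$, there is $p\in\mathcal H_K$ with $\|p\|_K\le Ce^{dt^2/96}$ and $|f-p|\le C\Delta_t^s$ on $X$.*

(ii) *There is $p\in\mathcal H_K$ with $\|p\|_K\le Ce^{-dt^2/384}$ and*
$$|f-p|\le C\big(\Delta_t^s+\mathbf 1_{\{|x|<2t\}}+e^{-dt^2/384}\big)\quad\text{on }X.$$

(iii) *Let $b$ be entire and real on $\mathbb R^n$, with $|b(x+i\xi)|\le e^{dt|\xi|/48}$. There is $p\in\mathcal H_K$ with $\|p\|_K\le Ce^{-dt^2/384}$ and*
$$|b-p|\le|b|\,\mathbf 1_{\{|x|<2t\}}+Ce^{-dt^2/384}\quad\text{on }X.$$

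*Proof.* Take a real Schwartz function $\phi$ whose Fourier transform is supported in the unit ball and equals 1 near zero. For $\omega>0$, the entire function $f_\omega=f*\omega^n\phi(\omega\,\cdot)$ satisfies the classical estimates (see [7])
$$\|f-f_\omega\|_\infty\le C\omega^{-s},\qquad|f_\omega(x+i\xi)|\le Ce^{\omega|\xi|}.$$
Put $a=d/48$, $\gamma(v)=(a/\pi)^{n/2}e^{-a\,v\cdot v}$ and $\omega(u)=a\max\{|u|,t\}$. Define the entire function
$$g(\zeta)=\int_{\mathbb R^n}\gamma(\zeta-u)\,f_{\omega(u)}(\zeta)\,du.\tag{2.4}$$
Write $\zeta=x+i\xi$ and $v=x-u$. Then $|\gamma(\zeta-u)|=\gamma(v)e^{a|\xi|^2}$, and
$$\omega(u)|\xi|\le\tfrac a2\big(|x|^2+|v|^2+t^2+3|\xi|^2\big).$$
Integration in $v$ gives $|g(\zeta)|\le Ce^{at^2/2+3a|\zeta|^2}$. Since $\omega(x)\le(1+\sqrt d\,|v|)\,\omega(u)$, we also have
$$|f(x)-g(x)|\le C\omega(x)^{-s}\int\gamma(v)(1+\sqrt d\,|v|)^s\,dv\le C\Delta_t(x)^s.$$
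Apply Lemma 2.1. The truncation error is at most $Ce^{d/96-d/2}\le Cd^{-s}$, so (i) follows.

For (ii), restrict the integral (2.4) to $|u|>t$. On this set $t^2\le2|x|^2+2|v|^2$, whence
$$\omega(u)|\xi|\le\tfrac a2\big(|x|^2+|v|^2+2|\xi|^2\big)+\tfrac a8\big(2|x|^2+2|v|^2-t^2\big).$$
Thus $|g(\zeta)|\le Ce^{-at^2/8+3a|\zeta|^2}$. The restriction adds to the error at most $|f(x)|\int_{|u|\le t}\gamma(x-u)\,du$. This integral is at most 1, and at most $2^{n/2}e^{-at^2/2}$ when $|x|\ge2t$. Lemma 2.1 gives (ii).

The same argument, with $f$ and every $f_{\omega(u)}$ replaced by $b$, gives (iii). $\blacksquare$

To treat both schemes together, set $\mathrm{pen}(f)=\|f\|_K^2$ and $\kappa=1$ for (1.1). Set $\mathrm{pen}(f)=\Omega_{\mathbf z}(f)$ and $\kappa=2/3$ for (1.2). Write $\langle f,g\rangle_m=\frac1m\sum f(x_i)g(x_i)$, with norm $\|\cdot\|_m$, and use the same notation for the vector of labels.

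**Lemma 2.2.** *For every sample, $f=f_{\mathbf z,\lambda}$ lies in $\mathcal H_{K,\mathbf z}$ and satisfies $\|y-f\|_m\le1$,*
$$\|f\|_K^2\le2\sqrt m\,\mathrm{pen}(f)\le2\sqrt m/\lambda,\tag{2.5}$$
$$|\langle y-f,g\rangle_m|\le\sqrt\lambda\,\|g\|_K\qquad\text{for all }g\in\mathcal H_K.\tag{2.6}$$

*Proof.* Comparison with zero gives $\|y-f\|_m^2+\lambda\,\mathrm{pen}(f)\le1$. For (1.1), the remaining claims follow from the normal equation $\langle y-f,g\rangle_m=\lambda\langle f,g\rangle_K$.

For (1.2), we have $\|f\|_K^2=\sum a_if(x_i)$ and $|f(x_i)|\le2\sqrt m$, which proves (2.5). Let $F=\frac1m\sum(y_i-f(x_i))K_{x_i}$. Perturbing $f$ by a multiple of $K_{x_j}$ shows that $|F(x_j)|\le\lambda/2$. Hence $\|F\|_K^2=\langle y-f,F\rangle_m\le\lambda/2$. As $\langle y-f,g\rangle_m=\langle F,g\rangle_K$, we obtain (2.6). $\blacksquare$

For (1.2), the error decomposition contains a hypothesis error [14]. We bound it for every sample by passing through a kernel ridge solution, an idea taken from [13].

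**Theorem 2.2.** *For every $\rho$ and every $p\in\mathcal H_K$,*
$$\mathrm E\big[\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2+\lambda\,\mathrm{pen}(f_{\mathbf z,\lambda})\big]\le C\Big(\frac{d^n\log m}m+\|p-f_\rho\|_\rho^2+(\lambda\|p\|_K^2)^\kappa\Big).$$

*Proof.* For a linear space $W$ of functions of dimension $D\ge1$, Theorems 9.4, 9.5 and 11.4 of [5] give
$$\mathrm E\sup_{f\in W}\Big\{\|\pi(f)-f_\rho\|_\rho^2-2\big[\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\big]\Big\}\le\frac{CD\log m}m.$$
Take $W=\mathcal H_K$. Since $\mathcal E_{\mathbf z}(\pi(f))\le\mathcal E_{\mathbf z}(f)$, it remains to bound $\mathrm E[\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\,\mathrm{pen}(g)]$ for one competitor $g$. If $g$ depends only on the inputs, this expectation equals
$$\mathrm E\big[\|g-f_\rho\|_m^2+\lambda\,\mathrm{pen}(g)\big].$$
For (1.1), or if $p=0$, take $g=p$.

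For (1.2), let $G=(K(x_i,x_j))$, $\mathbf p=(p(x_i))$ and $\mu>0$. Put $\mathbf a=(G+m\mu I)^{-1}\mathbf p$ and $g=\sum a_iK_{x_i}$. Then $p(x_i)-g(x_i)=m\mu a_i$, and
$$\|g\|_K^2+m\mu|\mathbf a|^2=\langle g,p\rangle_K .$$
This implies $\|g\|_K\le\|p\|_K$, and then $m\mu|\mathbf a|^2\le\|p\|_K^2$. Therefore
$$\|g-p\|_m^2+\lambda\Omega_{\mathbf z}(g)\le\mu\|p\|_K^2+\lambda\mu^{-1/2}\|p\|_K.$$
For $\mu=(\lambda/\|p\|_K)^{2/3}$, the right side is $2(\lambda\|p\|_K^2)^{2/3}$. The triangle inequality completes the proof. $\blacksquare$

## 3. ERROR ANALYSIS

For either scheme, define the worst-case error
$$\mathcal W:=\sup_{\rho\in\mathcal P(s,\tau)}\mathrm E\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2 .$$
We first bound it from above. Then we show that each term of $\Phi_1$ occurs.

### 3.1. Estimating the regularization error

**Proposition 3.1.** $\mathcal W\lesssim\Phi_\kappa$.

*Proof.* Since $\mathcal W\le4$, we may assume $d\le m$. Summation over dyadic annuli gives
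$$\int\Delta_t^{2s}\,d\rho_X\le C\log(2/t)\,\big\{d^{-2s}+(dt)^{-2s}t^\tau\big\},\qquad d^{-1/2}\le t\le1.\tag{3.1}$$
We insert the polynomials of Theorem 2.1 into Theorem 2.2.

First we obtain the bound with last term $r^\tau$. It is trivial if $r=1$. Otherwise $\lambda\le e^L$, and we use part (ii) with $dt^2=384(L+\log m)$. Then $r\le t\lesssim r$, $\lambda\|p\|_K^2\le Cm^{-2}$, and
$$\|p-f_\rho\|_\rho^2\le C\Big(\int\Delta_r^{2s}\,d\rho_X+t^\tau+m^{-2}\Big).$$

The bound with last term $\lambda^\kappa$ is needed only for $\lambda\le1$. If $\lambda\le m^{-3}$, part (i) with $t=r$ gives $\lambda\|p\|_K^2\le C\sqrt\lambda\le Cm^{-3/2}$. If $m^{-3}<\lambda\le1$, part (i) with $t=d^{-1/2}\approx r$ gives $\lambda\|p\|_K^2\le C\lambda$. In each case (3.1) finishes the proof. $\blacksquare$

### 3.2. Estimating the error near the origin

Let $\nu$ be the uniform distribution on the ball $B_0=\{|x-e_1/2|\le1/4\}$. Put $\beta=\max\{\tau,n\}$. Let $\mu_t$ be the probability measure on $\{|x|\le t,\ x\cdot e_1\ge0\}$ with density proportional to $|x|^{\beta-n}$. All lower bounds for $\mathcal W$ use marginals of the form
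$$\rho_X=w\mu_t+(1-w)\nu,\qquad0<t\le1,\quad0\le w\le t^\tau.\tag{3.2}$$
They satisfy Definition 1.1. For $\tau=n$ their densities are bounded by a constant depending only on $n$. For $n=1$ they are supported in $[0,1]$. From now on $f=f_{\mathbf z,\lambda}$.

**Proposition 3.2.** *Let $d\le m$ and $r_1=\min\{1,\sqrt{(L+\log m)/d}\}$. Then $\mathcal W\ge c\,(dt)^{-2s}t^\tau$ for every $t\in[r_1,1]$.*

*Proof.* Take $w=t^\tau$ in (3.2). With a large constant $C_1\ge3$, put
$$J=\lceil C_1dt^2\rceil,\qquad\omega=32\pi J/t,\qquad\delta=c\,\omega^{-s},\qquad f_\rho(x)=\delta\sin(\omega\,x\cdot e_1).\tag{3.3}$$
Here $c$ is chosen so that $\|f_\rho\|_{C^s}\le1$. Consider the segments $\{(\sigma,x'):t/4\le\sigma\le t/2\}$ with $|x'|\le t/2$. Each consists of $4J$ periods of $f_\rho$.

On each segment, $f$ is within $\delta/4$ of a polynomial $P(\sigma)$ of degree at most $J$. For $t=1$ this holds because $d\le J$. For $t<1$ we have $dt^2\ge1+|\log\lambda|+\log m$. So (2.3) and (2.5) give $|f(\sigma,x')|\le e^{2dt^2}$ for complex $|\sigma|\le t$. The Taylor remainder is then at most $e^{2dt^2}2^{-J}$. This is at most $\delta/4$ for large $C_1$, since $dt^2\ge\log m$ and $\omega\le CC_1m$.

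The polynomial $P$ changes sign inside at most $J$ periods. Hence $Pf_\rho\le0$ and $|f_\rho|\ge\delta/2$ on at least a quarter of the segment. There $|\pi(f)-f_\rho|\ge\delta/4$. The density of $\mu_t$ is at least $ct^{-n}$ on the segments, so the error is at least $c\delta^2t^\tau$. $\blacksquare$

We shall use Remez's inequality [2]. If $P$ is a real polynomial of degree at most $M$ and $E\subset[0,1]$ has measure $|E|>0$, then
$$\max_{[0,1]}|P|\le T_M(2/|E|-1)\sup_E|P|\le(4/|E|)^M\sup_E|P|,$$
where $T_M$ is the Chebyshev polynomial.

**Lemma 3.1.** *Let $F$ be holomorphic on $\{|\sigma|\le32\}$ and real on the real axis. Suppose $|F(0)|\ge1$ and $|F|\le e^J$, where $J\ge1$. Then, with absolute constants,*

(i) *$|F|\ge1/2$ on a subset of $[0,1]$ of measure at least $cJ^{-2}$;*

(ii) *$|F|\ge e^{-CJ}$ on a subset of $[1/2,1]$ of measure at least $1/4$.*

*Proof.* The Taylor polynomial $P$ of degree $M=\lceil2J\rceil+4$ satisfies $|P(0)|\ge1$, and $|F-P|\le e^J32^{-M}\le16^{-M-1}$ on $[0,1]$.

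If $|F|\le1/2$ on a set of measure $1-\eta>0$, then $1\le\frac9{16}T_M(\frac{1+\eta}{1-\eta})$. This forces $\eta\ge cM^{-2}$. If $|F|\le16^{-M-1}$ on a set of measure $1/4$, then $1\le2\cdot16^M\cdot16^{-M-1}$, which is false. $\blacksquare$

**Proposition 3.3.** (i) *If $\lambda\ge m^2$, then $\mathcal W\ge cr^\tau$.*

(ii) *There is a constant $\epsilon\in(0,1)$ with the following property. If $d\ge\log^4m$, $\lambda\le m^2$ and*
$$w:=\epsilon\min\{\lambda,d^{-\tau/2}\}\ge d^{-2s}+\frac{d^n\log m}m,$$
*then $\mathcal W\gtrsim w$.*

*Proof.* Let $f_\rho\equiv1/2$. For (i), take $t=r$ and weight $r^\tau$ in (3.2). When $|x|\le r/2$, (2.3) and (2.5) give $|f(x)|^2\le2\sqrt m\,\lambda^{-1}e^{L/4}\le3/m$. The claim follows.

For (ii), take $t=d^{-1/2}$ and the given $w$. Theorem 2.1(ii), with radius $1/8$, provides $p$ with $\|p-f_\rho\|_\rho^2\le C(w+d^{-2s})$ and $\lambda\|p\|_K^2\le m^{-2}$. By Theorem 2.2,
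$$\lambda\,\mathrm E\,\mathrm{pen}(f)\le Cw\le C\epsilon\lambda,$$
with $C$ independent of $\epsilon$. For small $\epsilon$, we thus have $\mathrm{pen}(f)\le1/64$ with probability at least $1/2$.

On this event $|f(0)|\le1/8$, because $K(0,\cdot)=1$. Also $\|f\|_K^2\le\sqrt m$ by (2.5). For each unit vector $v$, apply Lemma 3.1(i) to $F(\sigma)=\frac83(f(\sigma tv)-\frac12)$, with $J=C\log m$. Integration in polar coordinates shows that $|\pi(f)-1/2|\ge3/16$ on a set of $\mu_t$-measure at least $c\log^{-2\beta}m$. $\blacksquare$

### 3.3. Estimating the error away from the origin

Away from the origin, $f$ reproduces local averages of the labels, noise included. Let $B\subset X$ be a closed ball with $0\notin B$, and let $d\ge\log^4m$. Put
$$\eta=\max\{d^{-1},m^{-1/n}\}\log^2m,\qquad h=2\sqrt n\,\eta,\qquad\ell=\lceil3\log m\rceil.$$
Among the points $v$ with $B(v,2h)\subset B$, choose a maximal $4h$-separated family $v_1,\dots,v_N$. One of its members may be prescribed. Up to constants depending on $B$,
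$$N\asymp h^{-n}\asymp\min\{d^n,m\}\log^{-2n}m.\tag{3.4}$$
With $\mathrm{sinc}\,\sigma=\sin\sigma/\sigma$, define
$$b_j(x)=\prod_{k=1}^n\mathrm{sinc}^{2\ell}\Big(\frac{(x-v_j)\cdot e_k}\eta\Big),\qquad\mathbf w_j=\big(b_j(x_i)\mathbf 1_{\{|x_i-v_j|<h\}}\big)_{i=1}^m.$$
The vectors $\mathbf w_j$ have disjoint supports. Let $\mathbf y,\mathbf f,\mathbf f_\rho\in\mathbb R^m$ be the vectors of sample values, and put $\boldsymbol\varepsilon=\mathbf y-\mathbf f_\rho$. In the next lemma the constants may also depend on $B$ and $\theta$.

**Lemma 3.2.** (i) *There is $c_0\in(0,1)$ such that, for every sample, every $\lambda\le e^{c_0d}$ and every $j$,*
$$|\mathbf w_j\cdot(\mathbf y-\mathbf f)|\le m^{-2}.$$

(ii) *Suppose that, on $B$, $\rho_X$ dominates $\theta$ times Lebesgue measure and $|f_\rho|\le1-\theta$, where $\theta>0$. With confidence $1-1/m$, the inputs satisfy*
$$|\mathbf w_j|^2\ge c\,mh^n\log^{-n/2}m\ge1\qquad\text{for all }j.$$
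*Given such inputs, each event $G_j=\{|\mathbf w_j\cdot\boldsymbol\varepsilon|\ge c|\mathbf w_j|\}$ has probability at least $c$, and at least $cN$ of them occur with confidence $1-1/m$.*

*Proof.* On $\mathbb R^n$ we have $0\le b_j\le1$. Moreover $b_j\ge1/2$ on $B(v_j,\eta/\sqrt\ell)$, and $b_j\le4^{-\ell}\le m^{-4}$ outside $B(v_j,h)$. In the complex domain,
$$|b_j(x+i\xi)|\le e^{2\ell\sqrt n|\xi|/\eta}\le e^{Cd|\xi|/\log m}.$$
Apply Theorem 2.1(iii) with $2t=\mathrm{dist}(0,B)$, and set $c_0=t^2/384$. We obtain $p$ with $\|p\|_K\le Ce^{-c_0d}$ whose sample values differ from the entries of $\mathbf w_j$ by at most $3m^{-4}$. By Lemma 2.2,
$$|\mathbf w_j\cdot(\mathbf y-\mathbf f)|\le Cme^{-c_0d/2}+3m^{-3}\le m^{-2}.$$

For (ii), the expected number of inputs in $B(v_j,\eta/\sqrt\ell)$ is at least $cmh^n\log^{-n/2}m\ge c\log^{3/2}m$. Chernoff's bound and a union bound give the first claim.

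Given the inputs, the variables $\mathbf w_j\cdot\boldsymbol\varepsilon/|\mathbf w_j|$ are independent. They have variance at least $\theta$ and bounded fourth moments. The Paley–Zygmund inequality bounds the probability of $G_j$ from below. Chernoff's bound gives the last claim, since $N\ge c\log^2m$. $\blacksquare$

To pass from sample points to sets of positive measure, we must rule out thin spikes. We use the fact that a polynomial has moderate growth on most small balls. This idea comes from [4].

**Lemma 3.3.** *Let $p\in\mathcal H_K$, $\delta>0$ and $1/d\le h\le1/2$. Suppose that $B_0$ contains at least $\theta h^{-n}$ disjoint balls $B(u_j,h)$ with $|p(u_j)|\ge\delta$, where $\theta>0$. Then*
$$\nu\{|p|\ge\delta/2\}\ge c_\theta\,\big(dh\log(1/h)\big)^{-2n}.$$

*Proof.* Let $P\ne0$ be a complex polynomial in one variable of degree at most $d$, and let $|\xi|\le66h$. Then
$$\log^+\Big|\frac{P(\sigma+\xi)}{P(\sigma)}\Big|\le\sum_{P(\alpha)=0}\log\Big(1+\frac{66h}{|\sigma-\alpha|}\Big),$$
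with roots counted by multiplicity. The integral of the right side over $[-1,1]$ is at most $Cdh\log(1/h)$. Changing one coordinate at a time, we get the same bound for $\int_X\log^+|p(x+\zeta)/p(x)|\,dx$, whenever $\zeta\in\mathbb C^n$ and $|\zeta|\le66h$.

The integrand is subharmonic in $\zeta$. Its maximum over $|\zeta|\le33h$ is therefore at most $4^n$ times its mean over $|\zeta|\le66h$. So $p^*(x)=\max_{|\zeta|\le33h}|p(x+\zeta)|$ satisfies
$$\int_X\log\frac{p^*(x)}{|p(x)|}\,dx\le Cdh\log(1/h).$$
Take $J=C_\theta dh\log(1/h)\ge1$, with $C_\theta$ so large that $E=\{x\in X:p^*>e^J|p|\}$ has at most a quarter of the total volume of the balls.

If half of the balls lie in $E\cup\{|p|\ge\delta\}$, we are done. Otherwise, half of them contain a point with $p^*\le e^J\delta$. For such a ball, Lemma 3.1(i) applies to $p(u_j+\sigma hv)/\delta$ for every unit vector $v$. Thus $|p|\ge\delta/2$ on a fraction $cJ^{-2n}$ of that ball. $\blacksquare$

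**Proposition 3.4.** *Let $c_0$ correspond to $B=B_0$. If $d\ge\log^4m$ and $\lambda\le e^{c_0d}$, then $\mathcal W\gtrsim\min\{1,d^n/m\}$.*

*Proof.* Let $\rho_X=\nu$ and $f_\rho=0$. With confidence $1-2/m$, the inputs satisfy Lemma 3.2(ii), and each $B(v_j,h)$ contains at most $Cmh^n$ of them. If $G_j$ also occurs, Lemma 3.2(i) gives a sample point $u_j\in B(v_j,h)$ with
$$|f(u_j)|\ge\delta:=c\,(mh^n)^{-1/2}\log^{-n/4}m.\tag{3.5}$$
Note that $1/m\le\delta\le1$ and $\delta^2\approx\min\{1,d^n/m\}$.

*Case 1: $d\le m^{1/n}\log^2m$.* Here $dh\le C\log^4m$. With confidence $1-3/m$, (3.5) holds for $cN$ indices. Lemma 3.3 then gives $\|\pi(f)\|_\rho^2\gtrsim\delta^2$.

*Case 2: $d>m^{1/n}\log^2m$.* We show that, with probability at least $c$, $|f|\ge1$ on a set of $\nu$-measure at least $c$. Below, $o(d)$ denotes a quantity whose ratio to $d$ tends to zero uniformly as $m\to\infty$.

Let $k=\lceil nm^{1/n}\rceil$, so that $k\log m=o(d)$. By counting dimensions, for each $i$ there is a nonzero polynomial of degree at most $k$ that vanishes at all $x_j$ with $j\ne i$. It can be chosen independently of $x_i$. The Brudnyi–Ganzburg inequality [3] states that
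$$\sup_{B_0}|q|\le(4n/\nu(E))^k\sup_E|q|$$
for $\deg q\le k$ and $E\subset B_0$ of positive measure. Hence, with confidence $1-1/m$, there are polynomials $q_i$ of degree at most $k$ with $q_i(x_j)=\delta_{ij}$ and $\sup_{B_0}|q_i|\le(4nm^2)^k$. The Euclidean norm of the coefficients of $q_i$ is at most $C^k\sup_{B_0}|q_i|$. So $\|q_i\|_{K_k}\le e^{o(d)}$ by (2.2).

Put $g_i(x)=q_i(x)(1+x_i\cdot x)^{d-k}$. The product inequality $\|gq\|_{K_d}\le\|g\|_{K_{d-k}}\|q\|_{K_k}$ of [1] gives
$$\|g_i\|_K\le e^{o(d)}(1+|x_i|^2)^{(d-k)/2}.$$
If $f=\sum a_jK_{x_j}$, then $\langle f,g_i\rangle_K=a_i(1+|x_i|^2)^{d-k}$. As $|x_i|\ge1/4$, it follows that $|a_i|\le e^{o(d)}(17/16)^{-d/2}\|f\|_K$. Together with $\|f\|_K^2=\sum a_if(x_i)\le2m\max|a_i|$, this yields
$$\|f\|_K\le e^{o(d)}(17/16)^{-d/2}.\tag{3.6}$$

Choose $v_1=(1/4+2h)e_1$. With probability at least $c$, both (3.6) and (3.5) for $j=1$ hold. Then $u=u_1$ satisfies $|u-e_1/4|\le3h$ and $|f(u)|\ge1/m$. Since $h\to0$,
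$$\|f\|_K\le e^{o(d)}|f(u)|K(u,u)^{-1/2}.$$
Consider
$$F(\zeta)=\frac{f(\zeta)K(u,u)}{f(u)K(\zeta,u)},\qquad|\zeta-u|\le1/4 .$$
We have $F(u)=1$. Also
$$(1+|\zeta|^2)(1+|u|^2)-|1+\zeta\cdot u|^2\le(1+|u|^2)|\zeta-u|^2 .$$
The first inequality in (2.3) therefore gives $|F(\zeta)|\le e^{o(d)+d|\zeta-u|^2}$.

Fix a small constant $t\le1/128$. For a unit vector $v$ with $v\cdot e_1\ge1/2$, apply Lemma 3.1(ii) to $F(u+\sigma tv)$, with $J=2^{11}t^2d$. It gives $|F(x)|\ge e^{-Ct^2d}$ at $x=u+\sigma tv$, for a set of $\sigma\in[1/2,1]$ of measure at least $1/4$. For large $m$, these points lie in $B_0$ and satisfy $K(x,u)/K(u,u)\ge e^{td/20}$. Hence
$$|f(x)|\ge m^{-1}e^{td/20-Ct^2d}\ge1,$$
provided $t$ was chosen small enough. These points form a set of $\nu$-measure at least $ct^n$. $\blacksquare$

## 4. LEARNING RATE

We now put the estimates together.

**Theorem 4.1.** *Let $s>0$, $\tau\ge0$ and $m\ge m_0$. For all $d\ge1$ and $\lambda>0$,*
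$$\mathcal W\approx\Phi_1\quad\text{for scheme (1.1)},\qquad\Phi_1\lesssim\mathcal W\lesssim\Phi_{2/3}\quad\text{for scheme (1.2)}.$$
*In particular, $\mathcal W\approx\Phi_1$ for (1.2) when $\lambda\le\max\{m^{-3/2},d^{-3s}\}$ or $\lambda\ge d^{-\tau/2}$. For $\tau=n$, the lower bounds need only marginals whose densities are bounded by a constant depending on $n$.*

*Proof.* The upper bounds are Proposition 3.1. We turn to the lower bound.

If $d<\log^4m$, Proposition 3.2 with $t=1$ gives $\mathcal W\gtrsim1$. If $d\ge\log^4m$ and $\lambda>e^{c_0d}$, then $\lambda\ge m^2$ and $r\ge\sqrt{c_0}$, so $\mathcal W\ge c$ by Proposition 3.3(i).

In the remaining case, Proposition 3.4 gives $\mathcal W\gtrsim\min\{1,d^n/m\}$. This is enough if $d>m$. For $d\le m$, Proposition 3.2 with $t=1$ and with $t=r_1\approx r$ gives the second and third terms of (1.3).

The fourth term is at most $d^n/m$ if $\lambda\le1/m$. It is given by Proposition 3.3(i) if $\lambda\ge m^2$. Between these values $L\le C\log m$, so $\min\{\lambda,r^\tau\}\approx w$, with $w$ as in Proposition 3.3(ii). Either that proposition applies, or $w\lesssim d^{-2s}+d^n/m$. This proves $\mathcal W\gtrsim\Phi_1$.

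Finally, if $\lambda\le\max\{m^{-3/2},d^{-3s}\}$, then $\lambda^{2/3}$ is absorbed by the first two terms of (1.3). If $\lambda\ge d^{-\tau/2}$ and $d\le m$, then $r^\tau\lesssim\lambda$. If $d>m$, then $\Phi_1=1$. In each case $\Phi_{2/3}\approx\Phi_1$. $\blacksquare$

**Corollary 4.1.** *For both schemes, $\inf_d\mathcal W\approx m^{-\gamma/(\gamma+n)}$, where*
$$\gamma=\begin{cases}\min\{2s,\ \tau/2\}&\text{if }\lambda=b,\ b>0,\\[2pt]\min\{2s,\ s+\tau/2\}&\text{if }\lambda=m^{-b},\ b\ge3/2,\\[2pt]2s-(1-\theta)(s-\tau/2)_+&\text{if }\lambda=\exp(-bd^\theta),\ b>0,\ 0<\theta\le1.\end{cases}$$
*The constants may depend on $b$ and $\theta$. Moreover, let $s>\tau/2$. Any sequence of parameters with $\mathcal W\lesssim m^{-2s/(2s+n)}$ satisfies, for large $m$,*
$$d\approx m^{1/(2s+n)}\qquad\text{and}\qquad\log(1/\lambda)\gtrsim d .$$

*Proof.* The third term of (1.3) equals $d^{-s-\tau/2}L^{\tau/2-s}$. In each of the three cases, it follows that $\Phi_1\approx\Phi_{2/3}\approx\min\{1,d^n/m+d^{-\gamma}\}$. Now minimize over $d$.

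For the last assertion, the first two terms of $\Phi_1$ determine $d$. The third forces $r\gtrsim1$, that is, $L\gtrsim d$. The fourth then excludes $\lambda\ge1$. $\blacksquare$

By (2.1), whenever $\gamma=2s$ the excess misclassification error is $\lesssim m^{-s/(2s+n)}$, which is the minimax rate [15]. For arbitrary marginals we can determine this error for every degree.

**Theorem 4.2.** *Let $m\ge m_0$, $d\ge1$ and $0<\lambda\le m^{-3/2}$. For both schemes,*
$$\sup_{\rho\in\mathcal P(s,0)}\mathrm E\big[\mathcal R(\mathrm{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]\approx\min\Big\{1,\ \sqrt{d^n/m}+(dL)^{-s/2}\Big\}.$$
*Thus, up to logarithmic factors, the best rate is $m^{-s/(2s+2n)}$ for $\lambda=m^{-b}$ with $b\ge3/2$. The choice $\lambda=e^{-4d}$, $d=\lceil m^{1/(2s+n)}\rceil$ gives $m^{-s/(2s+n)}$.*

*Proof.* The upper bound follows from (2.1) and Theorem 4.1.

For the term $(dL)^{-s/2}$, take $t=r_1$ and $f_\rho$ as in (3.3). Let $\rho_X$ be uniform on the segment $[t/4,t/2]e_1$. The labels are then independent fair signs. With probability at least $c$, their mean has modulus at least $m^{-1/2}/2$. In that event, (2.6) with $g=1$ gives a sample point with $|f(x_i)|\ge1/m$.

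If $t<1$, then $|f(\sigma e_1)|\le e^{dt^2}$ for complex $|\sigma|\le t$. Jensen's formula, in the disc of radius $t/2$ about that sample point, shows that $f$ has at most $3dt^2\le J$ zeros on the segment. If $t=1$, it has at most $d\le J$ zeros. So $\mathrm{sgn}f$ is constant inside at least $3J$ of the $4J$ periods. The excess error is at least $c\delta\approx(dL)^{-s/2}$.

This settles $d<\log^4m$. For larger $d$, let $\rho_X$ be uniform on the points $v_1,\dots,v_N$ of Section 3.3, with $B=B_0$. Let $f_\rho\equiv\sqrt{N/m}$. The sum $S_j$ of the labels observed at $v_j$ has mean $\sqrt{m/N}$ and variance $(1+o(1))m/N$, which tends to infinity by (3.4). By the Berry–Esseen theorem, $S_j\le-1$ with probability at least $c$. In that event $f(v_j)<0$, by Lemma 3.2(i). The expected excess error is therefore at least $c\sqrt{N/m}\approx\min\{1,\sqrt{d^n/m}\}$. $\blacksquare$

We finish with sparsity. Every element of $\mathcal H_{K,\mathbf z}$ has an expansion with at most $\min\{m,\binom{d+n}n\}$ terms. The $l^1$-penalty can hardly improve on this.

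**Theorem 4.3.** *Suppose that, on some ball, $\rho_X$ dominates a positive multiple of Lebesgue measure and $|f_\rho|$ is bounded away from 1. There are $c_0,c_1,m_0>0$, depending on $\rho$, such that the following holds for scheme (1.2) when $m\ge m_0$ and $d\ge\log^4m$.*

(i) *With confidence $1-3/m$, simultaneously for all $\lambda\le e^{c_0d}$, every expansion $f_{\mathbf z,\lambda}=\sum a_iK_{x_i}$ has at least*
$$c_1\min\{d^n,m\}/\log^{2n+1}m$$
*nonzero coefficients.*

(ii) *If $\lambda>e^{c_0d}$, then $|f_{\mathbf z,\lambda}(x)|\le e^{-c_0d/4}$ for every sample and all $|x|\le\sqrt{c_0}/2$.*

*Proof.* Shrink the ball so that it avoids the origin, and take $c_0$ from Lemma 3.2. Part (ii) follows from (2.3) and (2.5).

For (i), let $Q$ be the orthogonal projection of $\mathbb R^m$ onto the span of the $\mathbf w_j$. By Lemma 3.2, with confidence $1-2/m$,
$$|Q\boldsymbol\varepsilon|^2\ge cN,\qquad|Q(\mathbf y-\mathbf f)|\le1\quad\text{for all }\lambda\le e^{c_0d}.$$
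For a set $S$ of $k$ indices, let $U_S$ be the image under $Q$ of the span of $\mathbf f_\rho$ and the sample vectors of $K_{x_i}$, $i\in S$. This space depends only on the inputs and has dimension at most $k+1$.

If $f$ has an expansion supported in $S$, then $Q\boldsymbol\varepsilon$ is within distance 1 of $Q(\mathbf f-\mathbf f_\rho)\in U_S$. So the projection of $\boldsymbol\varepsilon$ onto $U_S$ has squared length at least $cN-1$.

On the other hand, apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $U_S$, and take a union bound over the at most $m^k$ sets $S$. With confidence $1-1/m$, all these squared lengths are at most $C(k+1)\log m$. The two bounds are incompatible for $k=\lfloor c'N/\log m\rfloor$ with $c'$ small. Now (3.4) gives (i). $\blacksquare$

**Remark 4.1.** We have not determined the exact error of (1.2) for $\max\{m^{-3/2},d^{-3s}\}<\lambda<d^{-\tau/2}$, nor the exact logarithmic factors. The lower bounds in Theorems 4.1 and 4.2 concern parameters fixed before the sample is seen. Theorem 2.1 does not involve the loss, but the learning rates and the sparsity bound are proved here only for the least square loss.

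## REFERENCES

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950), 337-404.
2. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
3. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.*, **7** (1973), 345-356.
4. H. Donnelly and C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, *Invent. Math.*, **93** (1988), 161-183.
5. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.
6. S. B. Lin, X. P. Sun, Z. B. Xu and J. S. Zeng, Model selection of polynomial kernel regression, arXiv:1503.02143.
7. S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, Berlin, 1975.
8. S. Smale and D. X. Zhou, Estimating the approximation error in learning theory, *Anal. Appl.*, **1** (2003), 17-41.
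9. C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10** (1982), 1040-1053.
10. H. Z. Tong, D. R. Chen and L. Z. Peng, Learning rates for regularized classifiers using multivariate polynomial kernels, *J. Complexity*, **24** (2008), 619-631.
11. H. Z. Tong, D. R. Chen and F. H. Yang, Classification with polynomial kernels and $l^1$-coefficient regularization, *Taiwanese J. Math.*, **18** (2014), 1633-1651.
12. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade, Maximum likelihood estimation for learning populations of parameters, in: *Proc. 36th International Conference on Machine Learning*, 2019.
13. Q. Wu and D. X. Zhou, SVM soft margin classifiers: linear programming versus quadratic programming, *Neural Comput.*, **17** (2005), 1160-1187.
14. Q. Wu and D. X. Zhou, Learning with sample dependent hypothesis spaces, *Comput. Math. Appl.*, **56** (2008), 2896-2907.
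15. Y. Yang, Minimax nonparametric classification. I. Rates of convergence, *IEEE Trans. Inform. Theory*, **45** (1999), 2271-2284.
16. J. S. Zeng, M. R. Wu, S. B. Lin and D. X. Zhou, Fast polynomial kernel classification for massive data, arXiv:1911.10558.
17. D. X. Zhou and K. Jetter, Approximation with polynomial kernels and SVM classifiers, *Adv. Comput. Math.*, **25** (2006), 323-344.
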